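\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathbf{j}}

\title{Robust localized high-order consensus requires\\ a dominant agent or an expander}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the standard consensus algorithm for integrator chains of order $n\ge3$, with fixed gains and arbitrary nonnegative weights on a directed graph. If the Laplacian is normal, this algorithm is known to fail in large planar graphs and lattices. Non-normal weights can prevent the failure. We determine when they can do so \emph{robustly}, that is, for all constant relative errors of size at most $\varepsilon$ in the agents' inertias. Our main result is that robustness excludes bottlenecks: a set of agents that holds a share $\sigma\le1/2$ of the influence on the consensus value must have conductance at least of order $1/(\log(2/\varepsilon)\log(1/\sigma))$. The bound does not involve the network size and needs neither normality nor balance. Each of the two logarithms is necessary. An exact characterization follows. A family of connected bounded-degree graphs supports a design with bounded weights, a fixed margin $\varepsilon>0$ and vanishing individual influences if and only if it contains expander subgraphs whose sizes tend to infinity. In bounded-degree planar graphs, one agent must retain an influence of order at least $1/\log^2(2/\varepsilon)$, however large the network is. The proof rests on a dimension-free inequality between the eigenvalues, singular values and asymptotic variances of a Markov chain.
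\end{abstract}

\section{Introduction}
Consensus algorithms let a group of agents agree on a trajectory by comparing their states with those of a few neighbors~\cite{FaxMurray,OlfatiSaber}. Much of their appeal lies in the hope that one local rule will serve a network of any size.

For the high-order algorithm of~\cite{Ren}, in which each agent is a chain of $n\ge3$ integrators, Tegling, Bamieh and Sandberg~\cite{TBS19} found an obstacle to this hope. Stability requires the non-zero Laplacian eigenvalues to stay a fixed distance from the origin. If the Laplacian is \emph{normal}, their real parts are the eigenvalues of an undirected graph. Classical bounds then show that the algorithm fails in all large lattices, planar graphs and trees of bounded degree. A leader-follower version had appeared in~\cite{Yadlapalli}. Undirected expanders escape the obstacle~\cite{TMS}, as does a different algorithm that uses information from several hops away~\cite{Hansson}.

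Normality is, however, a strong restriction on the designer. Asymmetric weights give lattices a spectral gap that is independent of their size~\cite{HaoBarooah}, and can even make all non-zero eigenvalues equal~\cite{Nishikawa,Dieci}. The simplest such design is a directed spanning tree, in which one agent dictates the outcome. But balanced graphs, in which all agents have the same influence, can also combine a large spectral gap with a bottleneck. The de Bruijn graphs are an example, and Mehta and Schulman~\cite{MehtaSchulman} constructed balanced graphs on $N$ nodes whose gap exceeds their edge expansion by a factor $\sqrt N$. Accordingly, the journal version~\cite[Remark~4]{TBS23} of~\cite{TBS19} leaves non-normal graphs to be examined one at a time. This raises the question whether locality itself limits high-order consensus, or whether a good choice of directed weights removes the limitation.

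We answer this question for designs that have a \emph{margin}, meaning that consensus survives when the inertia (equivalently, the actuator gain) of each agent is off by a constant relative error of at most $\varepsilon$. The number $\varepsilon>0$ may be arbitrarily small. Theorem~\ref{thm:main} shows that such a design has no bottleneck between two groups of substantial influence, in any directed graph with nonnegative weights. Put differently, a cut of conductance $\Phi$ that divides the influence evenly forces $\varepsilon\le2e^{-c'/\Phi}$, where $c'$ depends only on the gains.

Since the network size is absent from this bound, it leads to a necessary and sufficient condition. For bounded degrees and weights, Theorem~\ref{thm:iff} shows that half of the influence must lie on an expander subgraph, and that any expander subgraph can be made to carry all of it. Lattices, planar graphs and graphs of bounded genus contain no large expanders. In these graphs, every design with a fixed margin therefore has an agent whose influence stays bounded away from zero. In the terminology of Golub and Jackson~\cite{Golub}, the network cannot be wise. A bound that lost even a factor $\log N$ would not give these conclusions.

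The main tool concerns the singular value gap of a Markov chain, which Chatterjee~\cite{Chatterjee} related to bottlenecks. We prove that, up to an absolute constant, this gap is determined by the smallest modulus of a non-zero eigenvalue together with the largest asymptotic variance (Theorem~\ref{thm:markov}). For general matrices, the corresponding statement fails by a logarithm of the dimension~\cite{Kahan}. To the best of our knowledge, these three theorems are new.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} contains the results, their proofs and the classes of graphs they affect. Section~\ref{sec:examples} shows that the main bound is sharp in each of its two parameters, and Section~\ref{sec:conclusions} concludes.

\section{Problem setup}
\label{sec:setup}
We use the algorithm of~\cite{Ren,TBS19}, with one uncertain parameter added to each agent.

\subsection{Network model, influence and flow}
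Let $\mathcal G$ be a connected undirected \emph{communication graph} on the nodes $\mathcal V=\{1,\dots,N\}$. The designer chooses weights $w_{ij}\ge0$, which vanish unless $i$ and $j$ are adjacent in $\mathcal G$. No relation between $w_{ij}$ and $w_{ji}$ is imposed, so the weights define a directed graph. Its Laplacian $L$ and outdegrees $d_i$ are given by
\[
(Lx)_i=\sum_j w_{ij}(x_i-x_j),\qquad d_i=\sum_jw_{ij}.
\]
Consensus requires that zero is a simple eigenvalue of $L$. There is then a unique probability vector $\mu$ with $\mu^TL=0$, that is,
\begin{equation}
\label{eq:stationary}
\sum_i\mu_iw_{ij}=\mu_jd_j\quad\text{for all }j.
\end{equation}
We call $\mu_i$ the \emph{influence} of agent $i$, and write $\mu(S)=\sum_{i\in S}\mu_i$ and $\mu_{\max}=\max_i\mu_i$. The weights are balanced exactly when $\mu_i=1/N$ for all $i$. The \emph{flow} out of a set $S\subset\mathcal V$ is
\[
Q(S)=\sum_{i\in S,\;j\notin S}\mu_iw_{ij},
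\]
and $Q(S)/\mu(S)$ is its \emph{conductance}. By~\eqref{eq:stationary}, $Q(S)=Q(S^c)$.

We denote the all-ones vector by $\one$, the indicator of $S$ by $\one_S$, the imaginary unit by $\jj$ and the spectral radius by $\spr$. Products and absolute values of vectors are taken entrywise.

\subsection{$n^{\text{th}}$ order consensus with uncertain inertias}
Agent $i$ has a scalar state $x_i$ and a constant inertia $m_i>0$. It obeys
\begin{equation}
\label{eq:consensus}
m_ix_i^{(n)}=-\sum_{k=0}^{n-1}a_k\sum_jw_{ij}\big(x_i^{(k)}-x_j^{(k)}\big).
\end{equation}
A \emph{design} is a choice of the gains $a_k$ and the weights $w_{ij}$. The nominal inertias are $m_i=1$. In that case $\sum_i\mu_ix_i^{(n)}=0$, so the agents can only agree on the $\mu$-weighted average of their free trajectories. This explains the term influence.

\subsection{Conditions for consensus and robust admissibility}
The network reaches consensus if $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$, all $k<n$ and all initial states. Let $M=\diag(m)$, and let $\lambda_1=0,\lambda_2,\dots,\lambda_N$ be the eigenvalues of the Laplacian $M^{-1}L$. Consensus is reached if and only if
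\[
p_\lambda(s)=s^n+\lambda\,(a_{n-1}s^{n-1}+\dots+a_1s+a_0)
\]
is Hurwitz for $\lambda=\lambda_2,\dots,\lambda_N$~\cite{Ren,TBS23}. The order of the agents enters our negative results only through the next lemma.

\begin{lemma}[\cite{TBS19}; \cite{TBS23}, proof of Theorem 3.1]
\label{lem:rho}
Let $n\ge3$ and let all $a_k>0$. If $p_\lambda$ is Hurwitz, then
\[
\re\lambda\ge\rho:=\min\Big\{\frac{a_{n-3}}{a_{n-1}a_{n-2}},\ \frac{a_{n-2}}{a_{n-1}^2}\Big\}.
\]
\end{lemma}
\begin{proof}
The second Routh--Hurwitz condition, as computed in these references, is
\begin{multline*}
a_{n-1}(\re\lambda)^2(a_{n-1}a_{n-2}\re\lambda-a_{n-3})\\
+a_{n-2}(\im\lambda)^2(a_{n-1}^2\re\lambda-a_{n-2})>0 .
\end{multline*}
Neither term is positive if $\re\lambda<\rho$.
\end{proof}

\begin{definition}[Margin and robust admissibility]
A design has \emph{margin} $\varepsilon\in(0,1)$ if~\eqref{eq:consensus} reaches consensus for every $m\in[1-\varepsilon,1+\varepsilon]^N$. A sequence of designs is \emph{robustly admissible} if all its members have a common margin $\varepsilon>0$.
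\end{definition}

\section{Limits to robust high-order consensus}
\label{sec:main}
After listing the assumptions, we state and prove the bound on bottlenecks. We then use it to characterize the graphs that can do without a dominant agent, and give rates for some that cannot.

\subsection{Standing assumptions}
\begin{ass}[Fixed gains]
\label{ass:gains}
The order is $n\ge3$. The gains $a_0,\dots,a_{n-1}$ are positive and do not depend on the network.
\end{ass}
\begin{ass}[Locality]
\label{ass:local}
Each node of $\mathcal G$ has at most $q$ neighbors, and $w_{ij}\le w_{\max}$, where $q$ and $w_{\max}$ do not depend on the network. Hence $d_i\le\Delta:=qw_{\max}$.
\end{ass}
Within these limits, the weights may be chosen anew for each network, with full knowledge of its topology. They may also be arbitrarily small.

\subsection{Main result}
The main result does not need Assumption~\ref{ass:local}.

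\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let Assumption~\ref{ass:gains} hold, and let a design have margin $\varepsilon$. Then every $S\subset\mathcal V$ with $0<\mu(S)\le1/2$ satisfies
\begin{equation}
\label{eq:main}
\frac{Q(S)}{\mu(S)}\ \ge\ \frac{c\,\rho}{\log(2/\varepsilon)\,\log(1/\mu(S))}.
\end{equation}
\end{theorem}

We start with two reductions. The support of $\mu$ is strongly connected, and no edge of positive weight leaves it. Thus $L$ is block triangular, and one diagonal block is the Laplacian of this support. Since $\mu(S)$ and $Q(S)$ depend only on that block, we may discard the other nodes. We may also divide $L$ by $\rho$. By Lemma~\ref{lem:rho}, it is then enough to prove~\eqref{eq:main} with $\rho=1$ for a strongly connected Laplacian with $N\ge2$ such that
\begin{equation}
\label{eq:zerofree}
\begin{gathered}
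\det(sM+L)\ne0\\
\text{for }0<|s|<1\text{ and }m\in[1-\varepsilon,1+\varepsilon]^N .
\end{gathered}
\end{equation}

The proof has three parts. The first shows that a bottleneck produces either a small eigenvalue or a large asymptotic variance. The second shows that~\eqref{eq:zerofree} limits the variance, but only for bounded functions. The third reweights the nodes so that the two statements can be combined.

\subsubsection{Eigenvalues, singular values and variances}
In this part, $L$ is any strongly connected Laplacian with $N\ge2$, so that all $\mu_i>0$. We give $\mathbb C^N$ the inner product $\langle f,g\rangle=\sum_i\mu_i\bar f_ig_i$ and the associated norm $\|\cdot\|$. Let $\mu(f)=\sum_i\mu_if_i$ and $f^\circ=f-\mu(f)\one$.

The matrix $L$ maps $H_0=\{f:\mu(f)=0\}$ bijectively onto itself. Let $K$ be its inverse on $H_0$. By~\eqref{eq:stationary},
\[
\re\langle u,Lu\rangle=\tfrac12\sum_{i,j}\mu_iw_{ij}|u_i-u_j|^2\ge0,
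\]
and hence $\re\langle f,Kf\rangle\ge0$ on $H_0$. In particular,
\[
v(f)=\langle f^\circ,Kf^\circ\rangle,\qquad f\in\mathbb R^N,
\]
is a positive semidefinite quadratic form. It is half the asymptotic variance of $f$ along the Markov chain generated by $-L$. We set
\[
\tau=\|K\|,\qquad v_{\max}=\max_{\|f\|=1}v(f),\qquad\lambda_*=\min_{l\ge2}|\lambda_l(L)| .
\]

We will twice use the matrix $E=(I+2\tau L)^{-1}$. It is an average of the stochastic matrices $e^{-tL}$. It is therefore nonnegative, satisfies $E\one=\one$ and $\mu^TE=\mu^T$, and has $\|E\|\le1$. On $H_0$ it equals $K(K+2\tau I)^{-1}$, and $\|(K+2\tau I)^{-1}\|\le1/(2\tau)$. Consequently,
\begin{equation}
\label{eq:E}
\|Ef\|\le\tfrac12\|f\|\quad\text{for }f\in H_0 .
\end{equation}

The following is a form of Chatterjee's inequality for the singular value gap $1/\tau$~\cite{Chatterjee}. We include a short proof.

\begin{lemma}
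\label{lem:buser}
For every set $S$, $Q(S)\ge\mu(S)\mu(S^c)/(4\tau)$.
\end{lemma}
\begin{proof}
Let $g=E\one_{S^c}$, so that $0\le g\le1$. Both $\one_S^\circ$ and $\one_{S^c}^\circ$ have squared norm $\mu(S)\mu(S^c)$, so~\eqref{eq:E} gives $\langle\one_S,g\rangle\ge\frac12\mu(S)\mu(S^c)$. On $S$ we have $g=-2\tau Lg$. Using~\eqref{eq:stationary},
\[
\frac{\langle\one_S,g\rangle}{2\tau}
=\!\!\sum_{i\in S,\,j\notin S}\!\!\mu_iw_{ij}g_j-\!\!\sum_{i\notin S,\,j\in S}\!\!\mu_iw_{ij}g_j\le Q(S).\qedhere
\]
\end{proof}

Both $1/\lambda_*$ and $v_{\max}$ are at most $\tau$. The next theorem is a converse.

\begin{theorem}
\label{thm:markov}
Every strongly connected Laplacian with $N\ge2$ satisfies
\[
\tau\le\frac1{\lambda_*}+400\,v_{\max}.
\]
\end{theorem}
\begin{proof}
We may assume that $v_{\max}<\tau/400$. Write $K=K_1+\jj K_2$ with $K_1$ and $K_2$ self-adjoint on $H_0$. Then $\|K_1\|=v_{\max}$, so $K_2$ has an eigenvalue $\kappa$ with
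\[
|\kappa|\ge\tau-v_{\max}\ge\tfrac{399}{400}\tau .
\]
We claim that $K_2$ has no second eigenvalue, counted with multiplicity, within $\tau/200$ of $\kappa$. The argument is a quantitative version of the classical proof that peripheral eigenvalues of an irreducible nonnegative matrix are simple~\cite[Ch.~8]{HornJohnson}.

Suppose that there is one. Let $f^1,f^2$ be orthonormal eigenvectors for the two eigenvalues, and let $f$ be any unit vector in their span. Then $\|Kf-\jj\kappa f\|\le3\tau/400$. Define
\[
u=\frac{Kf}{\jj\kappa},\qquad e=\frac{|f-u|}{|\kappa|},\qquad y=|u| .
\]
We have $\|u-f\|\le1/100$ and $\|e\|\le1/(100\tau)$. Moreover,
\[
Lu=\frac{u}{\jj\kappa}+\frac{f-u}{\jj\kappa}.
\]
Fix $i$, and choose $\zeta$ with $|\zeta|=1$ and $\zeta u_i=|u_i|$. Since the weights are nonnegative and $\kappa$ is real,
\[
(Ly)_i\le\sum_jw_{ij}\re\{\zeta(u_i-u_j)\}=\re\{\zeta(Lu)_i\}\le e_i .
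\]
As $E$ is nonnegative, $y=E(y+2\tau Ly)\le Ey+2\tau Ee$ entrywise. Taking the inner product with $y\ge0$ and using~\eqref{eq:E} gives
\[
\mu(y)^2+\|y^\circ\|^2\le\mu(y)^2+\tfrac12\|y^\circ\|^2+2\tau\|y\|\|e\| .
\]
Hence $\|y^\circ\|^2\le4\cdot1.01/100$. Since $\||f|-y\|\le1/100$, we conclude that
\begin{equation}
\label{eq:flat}
\big\||f|^\circ\big\|<1/4
\end{equation}
for every unit vector $f$ in the span.

Now let $f=z_1f^1+z_2f^2$, with $(z_1,z_2)$ uniform on the unit sphere of $\mathbb C^2$. Then $|z_1|^2$ is uniform on $[0,1]$, so $|z_1|$ has mean $2/3$. By unitary invariance, $|f_i|$ has mean $\frac23(|f^1_i|^2+|f^2_i|^2)^{1/2}$. By the Cauchy--Schwarz inequality, the mean of $\mu(|f|)$ is at most $2\sqrt2/3$. Some unit vector in the span therefore has
\[
\big\||f|^\circ\big\|^2=1-\mu(|f|)^2\ge1/9 .
\]
This contradicts~\eqref{eq:flat} and proves the claim.

For $0\le t\le1$, the eigenvalues of $\jj K_2+tK_1$ lie in the closed discs of radius $v_{\max}$ around the eigenvalues of the normal operator $\jj K_2$. By the claim, the disc around $\jj\kappa$ is disjoint from the others. By continuity in $t$, it contains an eigenvalue of $K$. Thus $1/\lambda_*\ge|\kappa|-v_{\max}\ge\tau-2v_{\max}$.
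\end{proof}

\subsubsection{From a margin to a variance bound}
That a zero-free region limits fluctuations is a familiar principle in Lee--Yang theory; see, for example,~\cite{Lebowitz}. We need a version for real perturbations, with a logarithmic dependence on $\varepsilon$ and no dependence on $N$. It is based on a standard harmonic measure estimate.

\begin{lemma}
\label{lem:halfdisc}
Let $T\ge1$, and let $\psi$ be subharmonic on the unit disc. Suppose that $\psi\le T$ everywhere, and that $\psi(s)\le\log(|s|/\re s)$ when $\re s>0$. Then $\psi(s)\le2$ for $|s|\le1/(8T)$.
\end{lemma}
\begin{proof}
Let $\alpha=1/(8T)$, and consider the half-disc $\{|s-\alpha|<\frac12,\ \re s<\alpha\}$. The harmonic measure $\omega$ of its circular arc satisfies $\omega(s)\le\frac4\pi\arctan(2|s-\alpha|)\le3|s-\alpha|$. On the diameter we have $|s-2\alpha|=|s|$, and on the arc $|s-2\alpha|\ge\alpha$. The maximum principle thus gives
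\[
\psi(s)\le\log\frac{|s-2\alpha|}{\alpha}+T\omega(s)
\]
in the half-disc. For $|s|\le\alpha$ and $s\ne\alpha$, the right-hand side is at most $\log3+3/4<2$. Finally, $\psi(\alpha)\le0$.
\end{proof}

\begin{lemma}
\label{lem:variance}
Let $L$ be strongly connected and satisfy~\eqref{eq:zerofree}. For $0<\sigma\le1$, let
\begin{equation}
\label{eq:gamma}
\gamma=\frac1{2560\,\log(16/\varepsilon)\,\log(10/\sigma)} .
\end{equation}
Then every $f\in[0,1]^N$ with $\mu(f)\le\sigma$ has these properties:
\begin{enumerate}
\item[(a)] $v(f)\le15\sigma/\gamma$.
\item[(b)] If $\mu(f)\ge\sigma/2$, then $L+t\diag(f)$ is invertible for all complex $t$ with $0<|t|<\gamma/32$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $f\ne0$. Let $D=\diag(f)$, $\delta=\varepsilon/16$, $T=\log(1/\delta)$ and $\alpha=1/(8T)$.

\emph{Step 1: a bound on a spectral radius.}
The function $F(s)=s(sI+L)^{-1}$ is holomorphic on the unit disc, with $F(0)=\one\mu^T$. For $s\ne0$,
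\[
\det\big(s(I+xD)+L\big)=\det\big(I+xDF(s)\big)\det(sI+L).
\]
By~\eqref{eq:zerofree}, this is non-zero for real $x$ with $|x|\le\delta$. The eigenvalues of $\delta DF(s)$ therefore lie in the slit plane
\[
\Sigma=\mathbb C\setminus\{z\in\mathbb R:|z|\ge1\}.
\]
This also holds at $s=0$, where $\spr(DF(0))\le1$.

The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the unit disc conformally onto $\Sigma$. Its inverse $\varphi$ satisfies $|\varphi(z)|\le|z|$. The matrix function $\varphi(\delta DF(s))$ is holomorphic in $s$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic~\cite[Sec.~6.4]{Ransford}. Thus
\[
\psi(s)=\log\spr\varphi\big(\delta DF(s)\big)-\log\delta
\]
is subharmonic, and $\psi\le T$. For $\re s>0$, the formula $F(s)=s\int_0^\infty e^{-st}e^{-tL}\,dt$ gives $\|DF(s)\|_\infty\le|s|/\re s$. Hence $\psi(s)\le\log(|s|/\re s)$ there.

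Let $|s|\le\alpha$. By Lemma~\ref{lem:halfdisc}, each eigenvalue $z$ of $\delta DF(s)$ has $|\varphi(z)|\le e^2\delta\le1/2$. This implies $|z|\le\frac83|\varphi(z)|\le20\delta$. We have shown that
\begin{equation}
\label{eq:spr}
\spr\big(DF(s)\big)\le20\quad\text{for }|s|\le\alpha .
\end{equation}

\emph{Step 2: an isolated eigenvalue.}
Let $b=\alpha/20$. For $|s|=\alpha$ and complex $t$ with $|t|<b$, the matrix
\[
sI+L+tD=\big(I+\tfrac ts DF(s)\big)(sI+L)
\]
is invertible by~\eqref{eq:spr}. The number of eigenvalues of $L+tD$ with modulus less than $\alpha$ is therefore constant, and it equals one at $t=0$. Call this eigenvalue $\Lambda(t)$. It is holomorphic for $|t|<b$, and the Schwarz lemma gives $|\Lambda(t)|\le20|t|$. Its eigenvector, normalized to have mean one, is $\one-tKf^\circ+O(t^2)$. Multiplying the eigenvalue equation by $\mu^T$ yields
\begin{equation}
\label{eq:taylor}
\Lambda(t)=\mu(f)\,t-v(f)\,t^2+O(t^3).
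\end{equation}

\emph{Step 3: a bound proportional to $\sigma$.}
On the half-disc $B=\{|t|<b,\ \re t>0\}$, Gershgorin's theorem gives $\re\Lambda\ge0$. The inequality is strict because $\Lambda$ is not constant. Consider the harmonic function
\[
\re\Big\{\frac{\mu(f)}{\Lambda(t)}\Big\}-\re\Big\{\frac1t-\frac t{b^2}\Big\},\qquad t\in B .
\]
It is bounded near $0$, since the poles cancel. Its first term is positive, and its second term vanishes on $\partial B\setminus\{0\}$. By the minimum principle it is nonnegative. For $t\in B$ with $|t|<b/2$, it follows that
\[
\frac{\sigma}{|\Lambda(t)|}\ge\Big(\frac1{|t|^2}-\frac1{b^2}\Big)\re t\ge\frac{\re t}{2|t|^2}.
\]
So the subharmonic function $\log|\Lambda(t)/(2\sigma t)|$ is at most $\log(|t|/\re t)$ at these points. It is at most $\log(10/\sigma)$ on the whole disc $|t|<b/2$. We apply Lemma~\ref{lem:halfdisc} in the variable $2t/b$. Since $\gamma=b/(16\log(10/\sigma))$, we obtain
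\[
|\Lambda(t)/t|\le2e^2\sigma\le15\sigma\quad\text{for }|t|\le\gamma .
\]

Cauchy's estimate and~\eqref{eq:taylor} now give (a). The Schwarz lemma gives $|\Lambda(t)/t-\mu(f)|\le16\sigma|t|/\gamma$. Under the conditions of (b), we thus have $\Lambda(t)\ne0$. All other eigenvalues of $L+tD$ have modulus at least $\alpha$, which proves (b).
\end{proof}

\subsubsection{Reweighting the nodes}
Lemma~\ref{lem:variance} does not bound $v_{\max}$, which can be large because of functions concentrated on sets of tiny influence. We suppress such sets with the little Grothendieck inequality~\cite{Pisier}, in the following form, which is the semidefinite dual of Nesterov's $\pi/2$ theorem~\cite{Nesterov}. \emph{If a positive semidefinite quadratic form on $\mathbb R^N$ is at most $C$ on $[-1,1]^N$, then it is bounded above by a diagonal form $\sum_iy_ig_i^2$ with $y_i\ge0$ and $\sum_iy_i\le\pi C/2$.}

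\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~\eqref{eq:zerofree}. Let $\sigma=2\mu(S)$, and define $\gamma$ by~\eqref{eq:gamma}. Set $z_i=1$ on $S$ and $z_i=\mu(S)/\mu(S^c)\le1$ on $S^c$. The numbers $\mu_iz_i$ sum to $\sigma/2$ over $S$, and also over $S^c$.

For $g\in[-1,1]^N$, we apply Lemma~\ref{lem:variance}(a) to the positive and negative parts of $zg$. As $\sqrt v$ is a seminorm, $v(zg)\le60\sigma/\gamma$. Hence there are $y_i\ge0$ such that
\[
\sum_iy_i\le\frac{100\sigma}\gamma,\qquad v(zg)\le\sum_iy_ig_i^2\quad\text{for all }g\in\mathbb R^N .
\]
Let $\theta_i$ be the largest number in $(0,1]$ with $\theta_iy_i\le400\mu_iz_i/\gamma$, and let $f=\theta z\in(0,1]^N$. Then
\begin{equation}
\label{eq:L2}
v(fg)\le\sum_iy_i\theta_i^2g_i^2\le\frac{400}\gamma\sum_i\mu_if_ig_i^2 .
\end{equation}
Over the nodes with $\theta_i<1$, the numbers $\mu_iz_i$ sum to at most $\frac\gamma{400}\sum_iy_i\le\sigma/4$. Therefore
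\begin{equation}
\label{eq:masses}
\mu(f\one_S),\ \mu(f\one_{S^c})\in[\sigma/4,\ \sigma/2].
\end{equation}

Consider the auxiliary Laplacian $\tilde L=\diag(f)^{-1}L$, and mark its quantities with a tilde. It is strongly connected, with $\tilde\mu_i=\mu_if_i/\mu(f)$ and $\tilde Q(S)=Q(S)/\mu(f)$. If $g$ is real with $\tilde\mu(g)=0$, then $\mu(fg)=0$, and $\tilde Lu=g$ is equivalent to $Lu=fg$. Thus $\tilde v(g)=v(fg)/\mu(f)$, and~\eqref{eq:L2} gives $\tilde v_{\max}\le400/\gamma$.

A number $\lambda$ is an eigenvalue of $\tilde L$ exactly when $L-\lambda\diag(f)$ is singular. By~\eqref{eq:masses} and Lemma~\ref{lem:variance}(b), $\tilde\lambda_*\ge\gamma/32$. Theorem~\ref{thm:markov} now yields $\tilde\tau\le160032/\gamma$.

By~\eqref{eq:masses}, we also have $\tilde\mu(S)\in[1/3,2/3]$ and $\mu(f)\ge\mu(S)$. Lemma~\ref{lem:buser}, applied to $\tilde L$, gives
\[
\frac{Q(S)}{\mu(S)}\ge\tilde Q(S)\ge\frac1{18\tilde\tau}\ge\frac{\gamma}{18\cdot160032}.
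\]
Finally, $\log(16/\varepsilon)\le4\log(2/\varepsilon)$ and $\log(10/\sigma)\le4\log(1/\mu(S))$. This proves~\eqref{eq:main} with $c=10^{-12}$, a value we have not tried to optimize.
\end{proof}

\begin{rem}
The proof uses the dynamics only through~\eqref{eq:zerofree}. The theorem therefore holds for any identical linear agents and controllers, with coupling gains $1/m_i$, whose mode at the eigenvalue $\lambda$ is not asymptotically stable for $0<|\lambda|<\rho$. By continuity, such a $\rho>0$ exists whenever the uncoupled agent is exponentially unstable.
\end{rem}

\subsection{Networks without a dominant agent}
We call $U\subset\mathcal V$ an \emph{$h$-expander} if every $Y\subset U$ is joined to $U\setminus Y$ by at least $h\min\{|Y|,|U\setminus Y|\}$ edges of $\mathcal G$. This property concerns the unweighted communication graph alone. A single node is an $h$-expander for every $h$.

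\begin{theorem}
\label{thm:iff}
Let Assumptions~\ref{ass:gains} and~\ref{ass:local} hold.
\begin{enumerate}
\item[(a)] If a design has margin $\varepsilon$, then $\mathcal G$ contains an $h$-expander $U$ with $\mu(U)\ge1/2$. Here $h>0$ depends only on $\varepsilon$, $\rho$, $q$ and $w_{\max}$.
\item[(b)] For every $h>0$ there are gains, depending only on $n$, $h$, $q$ and $w_{\max}$, with the following property. For each $h$-expander $U$ in $\mathcal G$, there are weights that give margin $1/2$ and make $\mu$ uniform on $U$.
\end{enumerate}
Consequently, a sequence of communication graphs supports a robustly admissible sequence of designs with $\mu_{\max}\to0$ if and only if, for some $h>0$, the graphs contain $h$-expanders whose sizes tend to infinity.
\end{theorem}
\begin{proof}
For $0<\eta\le1/2$, let
\[
\beta(\eta)=\frac{c\rho\,\eta}{\log(2/\varepsilon)\log(1/\eta)} .
\]
This function is increasing, and $Q(S)=Q(S^c)$. Theorem~\ref{thm:main} thus gives
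\begin{equation}
\label{eq:beta}
Q(S)\ge\beta(\eta)\quad\text{whenever }\eta\le\mu(S)\le1-\eta .
\end{equation}

(a) Let $\beta_0=\beta(1/4)$ and $\eta=\min\{1/8,\ \beta_0/(4\Delta)\}$. We first show that most of the influence belongs to agents whose influences are comparable. Let $t_-$ be the smallest $t$ with $\mu(\{i:\mu_i\le t\})\ge\eta$. Let $t_+$ be the largest $t$ with $\mu(\{i:\mu_i\ge t\})\ge\eta$. Then $t_->0$, and the set
\[
W=\{i:t_-\le\mu_i\le t_+\}
\]
has $\mu(W)\ge1-2\eta$. For $t_-<t<t_+$, the bound~\eqref{eq:beta} applies to $S_t=\{i:\mu_i>t\}$. By~\eqref{eq:stationary}, $\mu_iw_{ij}\le\Delta\mu_j$. Summing over adjacent pairs with $\mu_i>\mu_j>0$, we get
\begin{align*}
\beta(\eta)\log\frac{t_+}{t_-}&\le\int_{t_-}^{t_+}Q(S_t)\frac{dt}t\\
&\le\sum_{(i,j)}\Delta\mu_j\log\frac{\mu_i}{\mu_j}\le\sum_{(i,j)}\Delta\mu_i\le q\Delta .
\end{align*}

Next we prune $W$ in the usual way; compare~\cite{Krivelevich}. For disjoint sets $X$ and $Y$, let
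\[
\Gamma(X,Y)=\sum_{i\in X,\,j\in Y}(\mu_iw_{ij}+\mu_jw_{ji}).
\]
Choose a maximal, possibly empty, set $X\subset W$ with
\[
\mu(X)\le\tfrac14,\qquad\Gamma(X,W\setminus X)\le\tfrac12\beta_0\mu(X).
\]
Let $U=W\setminus X$, so that $\mu(U)\ge1/2$.

Suppose that a nonempty $Y\subset U$ has $\mu(Y)\le\mu(U)/2$ and $\Gamma(Y,U\setminus Y)\le\frac12\beta_0\mu(Y)$. Then $X'=X\cup Y$ satisfies the second condition on $X$. By maximality it violates the first, so $1/4<\mu(X')\le3/4$. The flow into and out of $W^c$ totals at most $2\Delta\mu(W^c)\le\beta_0$. Hence
\[
2Q(X')=\Gamma(X',\mathcal V\setminus X')\le\tfrac32\beta_0,
\]
which contradicts~\eqref{eq:beta}. Therefore every $Y\subset U$ satisfies
\[
\Gamma(Y,U\setminus Y)\ge\tfrac12\beta_0t_-\min\{|Y|,|U\setminus Y|\}.
\]
Each edge of $\mathcal G$ contributes at most $2w_{\max}t_+$ to the left-hand side. So $U$ is an $h$-expander with
\[
h=\frac{\beta_0}{4w_{\max}}\,e^{-q\Delta/\beta(\eta)} .
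\]

(b) Give each edge inside $U$ the weight $w_{\max}$ in both directions. Let each agent outside $U$ put the weight $w_{\max}$ on one neighbor that is closer to $U$. Set all other weights to zero. Then $\mu$ is uniform on $U$.

The matrix $M^{-1}L$ is block triangular. Its blocks are the scalars $w_{\max}/m_i$ for $i\notin U$, and a block for $U$. The latter is similar to $M_U^{-1/2}L_UM_U^{-1/2}$, where $M_U$ and $L_U$ are the restrictions to $U$. By Cheeger's inequality~\cite{Mohar}, all eigenvalues of $L_U$ but one are at least $w_{\max}h^2/(2q)$. For $m\in[\frac12,\frac32]^N$, the eigenvalues $\lambda_2,\dots,\lambda_N$ are thus real and at least $\frac23w_{\max}\min\{1,h^2/(2q)\}$.

The polynomial $s^n+x(s+1)^{n-1}$ is Hurwitz for all large real $x$, since $n-1$ of its roots tend to $-1$ and all $n$ roots sum to $-x$. A sufficiently large multiple of the gains $a_k=\binom{n-1}{k}$ therefore gives margin $1/2$.

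The last statement follows because $|U|\ge1/(2\mu_{\max})$ in (a), and $\mu_{\max}=1/|U|$ in (b).
\end{proof}

\subsection{Classes of graphs that need a dominant agent}
We return to the classes surveyed in~\cite{TBS19}, now with arbitrary directed weights. In this subsection, Assumptions~\ref{ass:gains} and~\ref{ass:local} hold and the design has margin $\varepsilon$. The constants $c_1,\dots,c_4>0$ depend only on $\rho$, $q$, $w_{\max}$ and the parameters of the class.

\subsubsection{Lattices and their fuzzes}
Suppose that $\mathcal V\subset\mathbb Z_R^d$, and that adjacent nodes differ by at most $r$ in each coordinate. The side length $R$ is arbitrary and does not enter the constants.

\begin{corollary}
In such a graph, $\mu_{\max}\ge c_1/\log^d(2/\varepsilon)$. If the weights are balanced, then $\varepsilon\le2\exp(-c_2N^{1/d})$.
\end{corollary}
\begin{proof}
Let $\ell=\lfloor\frac12(3\mu_{\max})^{-1/d}\rfloor$. If $\ell=0$, then $\mu_{\max}>2^{-d}/3$ and the first claim holds. Otherwise, note that $\ell\le R$ because $\mu_{\max}\ge R^{-d}$. Divide each coordinate cycle into intervals of lengths between $\ell$ and $2\ell$, and translate the resulting boxes by a uniformly random vector.

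An edge joins different boxes with probability at most $dr/\ell$. For some translation, the total flow between boxes is therefore at most $\Delta dr/\ell$. Each box has influence at most $1/3$, so some union of boxes has influence in $[1/3,2/3]$. By~\eqref{eq:beta}, $\ell\le\Delta dr/\beta(1/3)$, which gives the first claim. The second is the case $\mu_{\max}=1/N$.
\end{proof}

\subsubsection{Planar graphs}
This class includes all trees.

\begin{corollary}
If $\mathcal G$ is planar, then $\mu_{\max}\ge c_3/\log^2(2/\varepsilon)$. If the weights are balanced, then $\varepsilon\le2\exp(-c_4\sqrt N)$.
\end{corollary}
\begin{proof}
We use the separator theorem for planar graphs with nonnegative node weights and node costs~\cite{Djidjev,Aleksandrov}. It provides a set $Z$ whose removal leaves no component with more than $2/3$ of the total weight. The cost of $Z$ is at most an absolute constant $C$ times the Euclidean norm of the cost vector.

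Take both the weight and the cost of node $i$ to be $\mu_i$. Then $\mu(Z)\le C\sqrt{\mu_{\max}}$. If $\mu(Z)>1/3$, the first claim holds. Otherwise, some union $S$ of components has $\mu(S)\in[1/3,2/3]$. All flow out of $S$ enters $Z$, so~\eqref{eq:stationary} and~\eqref{eq:beta} give
\[
\beta(1/3)\le Q(S)\le\Delta\mu(Z)\le C\Delta\sqrt{\mu_{\max}} .
\]
The second claim is again the case $\mu_{\max}=1/N$.
\end{proof}

\subsubsection{Bounded genus and excluded minors}
Graphs of bounded genus exclude a fixed complete graph as a minor.

\begin{corollary}
If $\mathcal G$ has no complete graph on $t$ nodes as a minor, then $\mu_{\max}$ is bounded below by a positive constant that depends only on $t$, $\varepsilon$, $\rho$, $q$ and $w_{\max}$.
\end{corollary}
\begin{proof}
Take $U$ from Theorem~\ref{thm:iff}(a). By~\cite{AST}, $U$ can be partitioned into sets $A$, $B$ and $Z$, with no edge between $A$ and $B$, such that $|A|,|B|\le2|U|/3$ and $|Z|\le t^{3/2}|U|^{1/2}$. The expansion of $A$ gives $h(|U|/3-|Z|)\le q|Z|$. This bounds $|U|$, and $\mu_{\max}\ge1/(2|U|)$.
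\end{proof}

\section{Examples}
\label{sec:examples}
Two examples show that each logarithm in~\eqref{eq:main} has the right order when the other is held fixed. In both, we fix gains and a number $\eta\in(0,1/2)$ such that $p_\lambda$ is Hurwitz for $|\lambda-1|\le\eta$.

\subsection{De Bruijn graphs and the dependence on the margin}
The nodes of the de Bruijn graph are the $N=2^k$ binary words of length $k$. Let $P$ be the stochastic matrix that deletes the first letter and appends a uniformly random one, and let $L=I-P$. Then $P^k=\one\one^T/N$. The weights are balanced, and all non-zero Laplacian eigenvalues equal $1$. The nominal network thus reaches consensus for every $k$.

This design has margin $\varepsilon=\eta^k/(8k)$. Indeed, $P'=I-M^{-1}L$ satisfies $P'\one=\one$ and $\|P'-P\|_\infty\le4\varepsilon$. Hence
\[
\|(P')^k-P^k\|_\infty\le(1+4\varepsilon)^k-1\le8k\varepsilon=\eta^k .
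\]
On the quotient of $\mathbb C^N$ by the constant vectors, $P^k$ vanishes. So $|\lambda_l-1|\le\eta$ for all $l\ge2$.

The bisection width of the graph is $O(N/k)$~\cite{Leighton}. There is thus a set with $\mu(S)=1/2$ and
\[
Q(S)=O(1/k)=O\big(1/\log(2/\varepsilon)\big),
\]
which matches~\eqref{eq:main}. Conversely, Theorem~\ref{thm:main} shows that no margin exceeds $2e^{-c'k}$, for some $c'>0$. The best margin is therefore $N^{-\Theta(1)}$. These networks have an ideal spectrum at every size, yet no choice of fixed gains makes them robustly admissible.

\subsection{A ring with a weak link and the dependence on $\mu(S)$}
Let $\delta=\eta/4$. Consider the directed ring $1\to2\to\dots\to N\to1$, with $w_{12}=\delta^N$ and unit weights on the other edges. A diagonal similarity, which commutes with $M$, makes all $N$ non-zero off-diagonal entries of $L$ equal to $-\delta$. For $m\in[1-\delta,1+\delta]^N$, one Gershgorin disc of the transformed matrix $M^{-1}L$ lies in $|\lambda|\le\eta$. The other $N-1$ discs lie in $|\lambda-1|\le\eta$. These two regions are disjoint, so the design has margin $\delta$ for every $N$.

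By~\eqref{eq:stationary}, $\mu_i=\delta^N\mu_1$ for $i\ge2$. For $S=\{2,\dots,N\}$, we obtain
\[
\frac{Q(S)}{\mu(S)}=\frac1{N-1}=\Theta\Big(\frac1{\log(1/\mu(S))}\Big),
\]
which again matches~\eqref{eq:main}. A robust design can thus contain a severe bottleneck, but only around agents whose influence is exponentially small.

\section{Conclusions}
\label{sec:conclusions}
The limitation found in~\cite{TBS19} does not depend on normality once any fixed robustness margin is demanded. Directed weights can make the high-order algorithm robustly stable in a large bounded-degree planar graph or lattice, but only by giving half of the influence to a bounded number of agents. In an arbitrary bounded-degree graph, the group that holds this influence must form an expander. In this qualitative sense, no choice of bounded nonnegative weights improves on an undirected expander core that the remaining agents follow.

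Our results concern worst-case errors, and algorithms that apply the same nonnegative weights to all derivatives. They do not cover weights of both signs, which arise in the multi-hop design of~\cite{Hansson}. We have not determined whether Theorem~\ref{thm:iff} remains true when each derivative is fed back through its own nonnegative Laplacian.

\end{document}
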